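\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\T{{\rm T}}
\def\E{{\rm E}}
\def\pr{{\rm pr}}
\def\Pn{\mathbb{P}_n}
\def\oP{{\rm o}_{\rm P}}
\def\OP{{\rm O}_{\rm P}}
\def\ad{\alpha^{\dagger}}
\def\ah{\hat{\alpha}}
\def\cbd{\hat{\theta}^{\rm CBD}}
\def\pto{\stackrel{p}{\to}}

\begin{document}

\title{\bf\Large A short proof and the exact scope of double robustness\\
for covariate balancing difference-in-differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariate balancing difference-in-differences (CBD) estimator of Baba and
Ninomiya targets a linear approximation to the conditional average treatment
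effect on the treated (ATT). Their main theorem says that it is doubly robust.
We compute the probability limit of the estimator with one conditional
expectation. The bias involves the product of the errors of the two working
models, so both halves of double robustness follow together, without a
distinction of cases or a limiting distribution. No outcome model is needed for
the treatment group. The original statement allows an arbitrary common trend in
the outcome model and omits an integrability condition, and we show by examples
that it is false on each count. We give the necessary and sufficient condition
on the trend, and an integrability condition that holds automatically if there
is an intercept or the propensity score model is logistic.

\medskip
\noindent\textbf{Keywords}: Conditional treatment effect, Covariate balancing,
Difference-in-differences, Double robustness, Mixed bias, Propensity score
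\end{abstract}

\section{Introduction}

A difference-in-differences (DID) analysis uses the change in the outcome of a
control group to stand in for the change that a treatment group would have
shown without treatment. When this is credible only given covariates,
\citet{Abadie} weights the changes by propensity scores and fits a working
model to the conditional average treatment effect on the treated (ATT). That
estimator relies on a correct propensity score model. For the unconditional
ATT, \citet{SZ} gain protection against misspecification by adding an outcome
regression, and \citet{LM} gain it by covariate balancing \citep{GPE,IR,Fan}.

For the conditional ATT, \citet{BN} balance the second-order moments of the
covariates and call the result the covariate balancing for DID (CBD) estimator.
Their Theorem~1 asserts consistency if either the propensity score model is
correct, or the mean change in each group is a linear function of the
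covariates plus a common unspecified function $\kappa$. Their proof, the only
one we know, first derives the limiting normal distribution of the estimated
propensity score parameter. It then treats the two hypotheses separately. Under
the second, it solves for the target parameter and expands the estimating
equation group by group.

Here we replace those steps with a direct calculation of the limit. The
estimator is a matrix inverse times a vector. Balancing makes the matrix
converge to the right limit whatever the models are. In the vector, every
treated unit has weight one, so the treatment effect also enters correctly
whatever the models are. Only the trend of the control group can cause bias,
and balancing removes its linear part.

The original statement cannot be proved word for word, because it is false in
two respects. First, $\kappa$ drops out of the original calculation although it
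does not cancel; we determine exactly which $\kappa$ are admissible. Second,
the stated regularity conditions permit pathological weights near $x=0$. We
exclude these by a condition that is no restriction when there is an intercept,
or for the logistic model used by \citet{BN}. Apart from these two corrections
we keep the full generality of the theorem, and we remove its linearity
assumption for the treatment group.

Section~\ref{prep} sets out the model and the estimator. Section~\ref{main}
contains the theorem, its proof and the two counterexamples.
Section~\ref{disc} discusses consequences.

\section{Preparation}\label{prep}

\subsection{Model and assumptions}

Let $d\in\{0,1\}$ indicate the treatment group, let $x\in\mathbb{R}^p$ be the
covariates, and put $e(x)\equiv\pr(d=1\mid x)$. The potential outcomes at times
$t=0,1$ are $y^{[1]}(t)$ and $y^{[0]}(t)$, the observed outcome is
$y(t)=y^{[d]}(t)$, and its change is $\Delta\equiv y(1)-y(0)$. The data are $n$
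independent copies of $(d,x,\Delta)$, and $\Pn$ denotes their average. The
conditional ATT and the control trend are
\[
a(x)\equiv\E[y^{[1]}(1)-y^{[0]}(1)\mid x,d=1],\qquad
m(x)\equiv\E[\Delta\mid x,d=0].
\]
Assumptions \ref{a1}--\ref{a6} are those of \citet{BN}, with the same numbers.
From Assumption~\ref{a4} we omit two clauses that play no role, namely that
$\E[x]$ is finite and that the target is interior to a compact set.

\begin{assumption}[Conditional parallel trend]\label{a1}
$\E[y^{[0]}(1)-y^{[0]}(0)\mid x,d=1]=m(x)$.
\end{assumption}

\begin{assumption}[No anticipation]\label{a2}
$\E[y^{[1]}(0)-y^{[0]}(0)\mid x,d=1]=0$.
\end{assumption}

\begin{assumption}[Positivity]\label{a3}
There is $\varepsilon>0$ with $\varepsilon<e(x)<1-\varepsilon$.
\end{assumption}

\begin{assumption}[Moments]\label{a4}
$\E[y(t)^2]<\infty$ for $t=0,1$, and
$L\equiv\E[e(x)xx^{\T}]=\E[dxx^{\T}]$ is finite and non-singular.
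\end{assumption}

By the last two assumptions, $\Delta$, $x$, $m(x)$ and
$\E[\Delta\mid x,d=1]$ are square integrable. When $d=1$,
\[
\Delta=\{y^{[1]}(1)-y^{[0]}(1)\}+\{y^{[0]}(1)-y^{[0]}(0)\}
-\{y^{[1]}(0)-y^{[0]}(0)\},
\]
and the three terms have conditional means $a(x)$, $m(x)$ and $0$. The target
$\theta^*$ is the minimizer of $\E[\{a(x)-x^{\T}\theta\}^2\mid d=1]$, so it
solves the normal equations. We therefore have
\begin{equation}\label{basic}
\E[\Delta\mid d,x]=m(x)+d\,a(x),\qquad \E[d\,x\,a(x)]=L\theta^*.
\end{equation}

\subsection{Covariate balancing estimation}

Let $e(x;\alpha)\in(0,1)$, $\alpha\in A$, be a working model for $e(x)$. It is
correctly specified if $e(x)=e(x;\alpha^*)$ almost surely for some
$\alpha^*\in A$. Suppressing the arguments $(d,x)$, define
\begin{gather*}
w(\alpha)\equiv\frac{d-e(x;\alpha)}{1-e(x;\alpha)},\\
H^{[1]}(\alpha)\equiv\{d-e(x;\alpha)\}xx^{\T},\qquad
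H^{[0]}(\alpha)\equiv e(x;\alpha)
\Bigl\{\frac{1-d}{1-e(x;\alpha)}-1\Bigr\}xx^{\T}.
\end{gather*}
Note that $w(\alpha)=1$ when $d=1$, and that
$H^{[1]}(\alpha)-H^{[0]}(\alpha)=w(\alpha)xx^{\T}$.

Let the vector $h(\alpha)$ list the upper triangular entries of
$H^{[1]}(\alpha)$ and $H^{[0]}(\alpha)$, and put $h_n(\alpha)\equiv\Pn h(\alpha)$.
Given a positive semi-definite matrix $W_n$, let $\ah$ minimize
$\|W_n^{1/2}h_n(\alpha)\|$ over $A$. The CBD estimator is
\begin{equation}\label{est}
\cbd\equiv\{\Pn[e(x;\ah)xx^{\T}]\}^{-1}\,\Pn[w(\ah)x\Delta].
\end{equation}
In the notation of \citet{BN}, $w(\alpha)$ is the product
$e^{[1]}(x;\alpha)\rho(d,x;\alpha)$. Like them, we suppose throughout that
there is a value $\ad$ with $\E[h(\ad)]=0$. Equivalently,
\begin{equation}\label{bal}
\E[e(x;\ad)xx^{\T}]=L,\qquad \E[w(\ad)xx^{\T}]={\rm O}.
\end{equation}

\begin{assumption}[Identification]\label{a5}
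(i) $W_n\pto W$, and $\ad$ is the only solution of $W\E[h(\alpha)]=0$.
(ii) $A\subset\mathbb{R}^p$ is compact, with $\ad$ in its interior.
(iii) At each $\alpha\in A$, $e(x;\cdot)$ is continuous with probability one.
(iv) $\E[\sup_{\alpha\in A}\|h(\alpha)\|]<\infty$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a6}
(i) With probability one, $h$ is continuously differentiable on a closed ball
$\Gamma\subset A$ centered at $\ad$.
(ii) $\E[\|h(\ad)\|^2]<\infty$.
(iii) $\E[\sup_{\alpha\in\Gamma}\|\partial h(\alpha)/\partial\alpha^{\T}\|]<\infty$.
(iv) $G^{\T}WG$ is non-singular, where
$G\equiv\E[\partial h(\ad)/\partial\alpha^{\T}]$.
\end{assumption}

These conditions control $w(\alpha)xx^{\T}$, whereas \eqref{est} contains
$w(\alpha)x$, which can be far larger near $x=0$. The following condition
closes this gap, and Example~\ref{ex2} shows that it cannot simply be dropped.

\begin{assumption}[Integrability near the origin]\label{a7}
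For some $c\in(0,\infty]$,
\[
\E\Bigl[\sup_{\alpha\in A}\|w(\alpha)x\Delta\|\,1\{\|x\|<c\}\Bigr]<\infty.
\]
\end{assumption}

If $x$ contains an intercept, this holds with $c=1$ because the event is empty.
For a logistic or probit model it holds for every finite $c$, because
$w(\alpha)$ is uniformly bounded on $\{\|x\|<c\}$. It holds with $c=\infty$ if
the working scores are bounded away from one. This is assumed by \citet{Fan},
and it is true of a logistic model with bounded covariates, as in all the
simulations of \citet{BN}.

Besides elementary probability, the proof uses only the uniform law of large
numbers \citep[Lemma~2.4]{NM}. It states that if a function $f(\alpha)$ of one
observation is continuous with probability one at each point of a compact set
$K$, and $\E[\sup_K\|f\|]<\infty$, then $\E[f(\alpha)]$ is continuous and
$\sup_K\|\Pn f-\E f\|\pto0$. In particular, for random $\alpha_n\in K$,
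\begin{equation}\label{ulln}
\alpha_n\pto\ad\quad\Longrightarrow\quad \Pn f(\alpha_n)\pto\E[f(\ad)].
\end{equation}

\section{Double robustness of covariate balancing difference-in-differences}
\label{main}

\subsection{Probability limit of the estimator}

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{a1}--\ref{a7} hold; Assumption~\ref{a6} may be
omitted if $c=\infty$. Then, for every $\beta\in\mathbb{R}^p$,
\begin{equation}\label{limit}
\cbd\pto\theta^*+L^{-1}\E\biggl[\frac{e(x)-e(x;\ad)}{1-e(x;\ad)}\,
\{m(x)-x^{\T}\beta\}\,x\biggr].
\end{equation}
Hence $\cbd\pto\theta^*$ if the propensity score model is correctly specified,
or if $m(x)$ is linear in $x$. Under the outcome model of \citet{BN},
\begin{equation}\label{model}
\E[\Delta\mid x,d=k]=x^{\T}\beta^{[k]*}+\kappa(x)\qquad(k=0,1),
\end{equation}
we have $\cbd\pto\theta^*$ if and only if
\begin{equation}\label{iff}
\E\biggl[\frac{e(x)-e(x;\ad)}{1-e(x;\ad)}\,\kappa(x)\,x\biggr]=0.
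\end{equation}
\end{theorem}

\begin{proof}
Write $w\equiv w(\ad)$, and suppose first that $c=\infty$. By the uniform law,
$\|W_n^{1/2}h_n(\alpha)\|$ converges uniformly in probability to the continuous
function $q(\alpha)\equiv\|W^{1/2}\E[h(\alpha)]\|$. Thus
$q(\ah)\le q(\ad)+\oP(1)=\oP(1)$. Since $\ad$ is the only zero of $q$ on the
compact set $A$, we get $\ah\pto\ad$. Applying \eqref{ulln} to the two averages
in \eqref{est}, and using the first equation of \eqref{bal}, gives
\begin{equation}\label{plug}
\cbd\pto L^{-1}\E[wx\Delta].
\end{equation}
Now condition on $(d,x)$. By \eqref{basic}, $wd=d$ and the second equation of
\eqref{bal},
\begin{equation}\label{key}
\E[wx\Delta]=\E[d\,x\,a(x)]+\E[w\,x\,m(x)]
=L\theta^*+\E[w\,x\{m(x)-x^{\T}\beta\}].
\end{equation}
As $\E[w\mid x]=\{e(x)-e(x;\ad)\}/\{1-e(x;\ad)\}$, this proves \eqref{limit}.

The other assertions are read off from \eqref{limit}. A correct propensity
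score model has $\E[h(\alpha^*)]=0$, so $\alpha^*=\ad$ and the first factor
vanishes. If $m$ is linear, the second factor vanishes for some $\beta$. Under
\eqref{model}, take $\beta=\beta^{[0]*}$.

If $c<\infty$, the only point left to check is the convergence of the part of
$\Pn[w(\ah)x\Delta]$ with $\|x\|\ge c$. On this event
$\|wx\Delta\|\le c^{-1}|w|\|x\|^2|\Delta|$, which is integrable by
Assumption~\ref{a6}(ii) and the Cauchy--Schwarz inequality. By the law of large
numbers, it therefore suffices to show that $w(\ah)$ may be replaced with $w$.
Integrate the derivative of $h_n$ along the segment from $\ad$ to $\ah$, and
apply the uniform law to it on $\Gamma$. Since $\ah$ is a minimizer,
\[
\|\{W^{1/2}G+\oP(1)\}(\ah-\ad)\|=\|W_n^{1/2}\{h_n(\ah)-h_n(\ad)\}\|
\le2\|W_n^{1/2}h_n(\ad)\|.
\]
The right side is $\OP(n^{-1/2})$ by Chebyshev's inequality, and so is
$\ah-\ad$ by Assumption~\ref{a6}(iv). Next,
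$w(\alpha)\|x\|^2={\rm tr}\{H^{[1]}(\alpha)-H^{[0]}(\alpha)\}$ has an
integrable Lipschitz constant $D$ on $\Gamma$ by Assumption~\ref{a6}(iii).
Finally, $\max_i|\Delta_i|=\oP(n^{1/2})$, because $\E[\Delta^2]<\infty$ gives
$n\,\pr(|\Delta|>\eta n^{1/2})\to0$ for every $\eta>0$. Hence, on the event
$\ah\in\Gamma$, whose probability tends to one,
\[
\bigl\|\Pn[\{w(\ah)-w\}x\Delta\,1\{\|x\|\ge c\}]\bigr\|
\le c^{-1}\|\ah-\ad\|\,\max_i|\Delta_i|\;\Pn D=\oP(1).\qedhere
\]
\end{proof}

\begin{remark}
The single line \eqref{key} replaces both cases of the proof in \citet{BN}.
There is no need to solve for $\theta^*$ or to model the treatment group, so
$a(x)$ may be nonlinear in both halves of double robustness. The first-order
condition for $\ah$ and its asymptotic normality are not used, and for
$c=\infty$ nothing is differentiated. The last paragraph of our proof serves
only to cover weights that have no integrable envelope. It justifies the
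replacement of $\ah$ with $\ad$, which the original proof infers from
consistency alone in passing from its equation (13) to (14).
\end{remark}

\begin{remark}
The ingredients are known from related problems. Splitting the outcome into a
baseline and an effect is how \citet{Fan} design their balancing conditions.
That balancing lets one subtract a linear outcome model at no cost appears in
\citet{ZP}, \citet{SUW} and, for the unconditional ATT in DID,
\citet[equation~(3.3)]{LM}. A bias of product form is the mixed bias property
studied by \citet{RSR}. For the conditional ATT, the product in \eqref{limit}
appears in the error bound of \citet{Lan}. Their estimator fits $m$ explicitly,
and it too needs no outcome model for the treated. The arguments for the
consistency and the rate of $\ah$ are standard \citep{NM,PP}, and the bound on
$\max_i|\Delta_i|$ is familiar from \citet{Owen}. What we add is that the
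unaugmented estimator \eqref{est} has exactly this bias, with the resulting
simplification and correction of its double robustness theorem.
\end{remark}

\subsection{Counterexamples to the unrestricted statement}

Theorem~1 of \citet{BN} imposes neither \eqref{iff} nor Assumption~\ref{a7}.
We show that each omission makes it false. In both examples
$y^{[0]}(0)=y^{[1]}(0)=0$ and $y^{[0]}(1)=y^{[1]}(1)=\Delta$, with $\Delta$
independent of $d$ given $x$. Thus Assumptions \ref{a1} and \ref{a2} hold,
$a(x)=0$ and $\theta^*=0$.

\begin{example}[The common trend cannot be arbitrary]\label{ex1}
Let $x=(1,z)^{\T}$, and define the law of $z$ and a function $s=s(z)$ by
\[
\begin{array}{c|cccc}
z&-2&-1&1&2\\ \hline
\text{probability}&1/6&1/3&1/3&1/6\\
s&-1&1&-1&1
\end{array}
\]
Then $\E[sxx^{\T}]={\rm O}$ and $\E[xx^{\T}]={\rm diag}(1,2)$. Put
$e(x)=1/2+s/4$ and $\Delta=s$, so that $L={\rm diag}(1/2,1)$ and \eqref{model}
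holds with $\beta^{[0]*}=\beta^{[1]*}=0$ and $\kappa=s$. Use the logistic model
$e(x;\alpha)=1/\{1+\exp(-x^{\T}\alpha)\}$ on $A=[-1,1]^2$, with $W_n$ the
identity matrix.

We have $H^{[1]}(0)=-H^{[0]}(0)=(d-1/2)xx^{\T}$, whose mean is
$\E[sxx^{\T}]/4={\rm O}$, so $\ad=0$ solves the moment conditions. For any
solution $\alpha$, the first column of $H^{[1]}$ gives
$\E[\{e(x;\alpha)-1/2\}x^{\T}\alpha]=0$. The integrand is positive unless
$x^{\T}\alpha=0$, which forces $\alpha=0$. The same column contributes the
non-singular block $-\E[xx^{\T}]/4$ to $G$. All variables are bounded and the
model is smooth, so Assumptions \ref{a1}--\ref{a7} hold. Nevertheless, by
\eqref{limit},
\[
\cbd\pto L^{-1}\E[s^2x/2]=(1,0)^{\T}\ne\theta^*.
\]
The fitted effect tends to $1$ at every $x$, although the treatment does
nothing.
\end{example}

The same failure occurs for every misspecified propensity score model that
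satisfies the assumptions, as long as $x$ has an intercept. Indeed, take
$\Delta=\kappa(x)={\rm sign}\{e(x)-e(x;\ad)\}$. The intercept coordinate of the
expectation in \eqref{iff} is then $\E[|e(x)-e(x;\ad)|/\{1-e(x;\ad)\}]>0$.

\begin{example}[A condition near the origin is needed]\label{ex2}
Let $u\sim{\rm Uniform}(0,1)$, $d\sim{\rm Bernoulli}(1/2)$ and
$\Delta\sim{\rm N}(0,1)$ be independent, and let $x=u^3$. Define the working
model by its odds,
\[
\frac{e(x;\alpha)}{1-e(x;\alpha)}=1+\alpha+\frac{\alpha^2}{x^2},
\qquad \alpha\in A=[-1/8,1/8].
\]
It is correct at $\alpha=0$, and \eqref{model} holds with $\kappa=0$. Take
$W_n=vv^{\T}$ with $v=(1,-1)^{\T}$, so that $\ah$ minimizes the absolute value
of
\begin{equation}\label{quad}
v^{\T}h_n(\alpha)=\Pn[(2d-1)x^2]-\alpha\Pn[(1-d)x^2]-\alpha^2\Pn[1-d].
\end{equation}
The mean of \eqref{quad} is $-\alpha(1/7+\alpha)/2$, whose only zero in $A$ is
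the simple zero $\alpha=0$. Both $h$ and its derivative are bounded. Hence
Assumptions \ref{a1}--\ref{a6} hold.

With probability tending to one, \eqref{quad} changes sign on $A$ and therefore
vanishes at $\ah$. Then $2|\ah|\ge|\Pn[(2d-1)x^2]|$, and the central limit
theorem gives $\ah^{-2}=\OP(n)$. The smallest covariate $\xi_n$ in the control
group is $\OP(n^{-3})$, because $\pr(\xi_n>t^3/n^3)=\{1-t/(2n)\}^n$ for
$0<t<n$. Given all $(d_i,x_i)$, the estimator is normal with mean zero and
standard deviation
\[
\sigma_n=\frac{\{\sum_i w_i(\ah)^2x_i^2\}^{1/2}}{\sum_i e(x_i;\ah)x_i^2}
\ge\frac{\ah^2}{n\xi_n}.
\]
Thus $1/\sigma_n=\OP(n^{-1})$, and $|\cbd|\to\infty$ in probability although
both models are correct.
\end{example}

\section{Discussion}\label{disc}

The proof gives the two equations in \eqref{bal} separate roles. The first
reproduces the second-moment matrix of the treatment group, and so protects the
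estimator against any form of the conditional ATT. The second removes the
linear part of the control trend, and gives no general protection against the
remainder. When the propensity score model is in doubt, it is therefore the
linearity of the control trend that should be examined, and this can be done
with the control group alone.

We have retained the assumption that $\ad$ exists. It asks $p$ parameters to
solve $p(p+1)$ equations, which is automatic under a correct propensity score
model but is a substantial restriction otherwise. We have not revisited the
model selection criteria of \citet{BN}. Their derivation for the CBD method
uses the consistency of $\cbd$, so under \eqref{model} it also relies on
\eqref{iff}.

\end{document}
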